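# Incurable Abstraction Pathologies In Noisy Linear Systems: A Pisot Criterion For Uniform Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Refining a bounded-parameter (interval) abstraction of a Markov Decision Process can worsen its bounds. One may still hope that well-chosen partitions make the bounds tight. We determine when this is so for linear systems with integer inputs, driven by noise with a positive continuous density on a nonzero subspace. We allow all finite Borel partitions. We ask that the bounds on the discounted value become tight uniformly on bounded sets, for every bounded continuous reward and every bound on the inputs. This is possible exactly when the part of the system that the noise does not reach has arbitrarily fine *exact* bisimulations. That property is in turn equivalent to three explicit conditions, one of which is arithmetic. For example, take a stock $z'=\lambda z+u$, with $1/2<\lambda<1$ and $u\in\{-2,\dots,2\}$, next to an independent Gaussian price. Its bounds can be made uniformly tight for all such rewards if and only if $1/\lambda$ is a Pisot number.

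**Keywords:** Abstractions, Markov Decision Processes, Bisimulation, Pisot numbers.

## 1 Introduction

An abstraction groups the states of a planning problem into blocks, and the smaller problem on the blocks yields an admissible heuristic. In deterministic problems, splitting blocks never hurts this heuristic. With continuous dynamics and rewards, and discounting, it converges to the true value as the blocks shrink.

The bounded-parameter abstraction of Givan *et al.* (2000) carries this method over to Markov Decision Processes (MDPs), by recording an interval for each transition probability between blocks. Tagorti *et al.* (2013) found that its bounds can get worse under every split of a single block. They asked whether one can always make progress without refining all the way to the original MDP, and what bisimulation has to do with the matter.

We study the limiting form of their question: *can the error be brought close to zero by any choice of partition?* In a finite MDP the partition into singletons always works. We therefore turn to continuous states, where that escape is closed and where interval abstractions are now a standard tool. We consider linear systems with quantized inputs, and we measure the error uniformly on bounded sets of states.

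Consider a stock $z$ that keeps a fraction $\lambda\in(1/2,1)$ of its level at each step, and to which we may add up to two units, or from which we may remove as many. This system is deterministic, so all shrinking grids converge. Now add to the state a price $y$, drawn afresh from a Gaussian law at each step. The price has no effect on the stock. We show that for $\lambda=(\sqrt5-1)/2$ a suitable sequence of refinements still converges, for every bounded continuous reward. For $\lambda=0.6$, for $\lambda=0.9$, and for every other rational $\lambda$ in this range, there is a reward for which the error of *every* abstraction exceeds a fixed positive constant somewhere in a fixed bounded set.

The reason is that intervals forget which probabilities belong together. Suppose two states of a block send the stock to opposite sides of a block boundary. The abstract model may then select the favorable prices on both sides and drop the unfavorable ones. An accurate abstraction must avoid this, which pushes it towards an exact bisimulation of the stock. The main difficulty is that the boundaries may depend on the price in an arbitrary measurable way, so that no partition of the stock alone is given.

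Our main result, Theorem 1, holds in all dimensions, for any noise with a positive continuous density on a nonzero subspace. It characterizes the systems whose bounds can be made uniformly tight for every input bound and every bounded continuous reward. We first give the definitions and the theorem. We then construct convergent refinements when its conditions hold, and show that nothing works when they fail.

## 2 Markov Decision Processes and Abstractions

**Definition 1.** *A* noisy linear system *has states $x\in\mathbb R^d$ and transitions*
$$x'=Ax+Bu+Cv .$$
*The input $u$ is an integer vector. The matrix $C$ is $d\times r$, of rank $r\ge1$. The noise $v\in\mathbb R^r$ has a density $q(v\mid x,u)$ that is positive and continuous in $(v,x)$.*

Gaussian noise of any nonzero rank is included. Since $q$ may depend on $x$, so are continuous nonlinear forces acting through the noisy channel.

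For $m\ge1$, let $U_m$ be the set of inputs with entries in $[-m,m]$. Taking $U_m$ as the action space gives an MDP, with transition kernel $p(x,u,\cdot)$. We write $p(x,u)f$ for the expectation of $f(x')$. Throughout, a *reward* is a bounded function $R(x,u)$ that is continuous in $x$. The discount rate $\gamma\in(0,1)$ is fixed, and $V^*$ is the optimal value.

### 2.1 Bounded-parameter abstractions

**Definition 2.** *An* abstraction *$\alpha$ is a finite partition of $\mathbb R^d$ into Borel sets, called blocks. We write $\alpha\preceq\alpha'$ if $\alpha'$ refines $\alpha$. For a block $\sigma$, let $I(\sigma,u)$ be the set of probability vectors $\nu$ on the blocks such that*
$$\inf_{x\in\sigma}p(x,u,\tau)\le\nu(\tau)\le\sup_{x\in\sigma}p(x,u,\tau)\qquad\text{for all blocks }\tau .$$
*The optimistic and pessimistic bounds are the solutions of*
$$V^+_\alpha(\sigma)=\max_u\Big[\sup_\sigma R(\cdot,u)+\gamma\max_{\nu\in I(\sigma,u)}\nu V^+_\alpha\Big],\qquad
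V^-_\alpha(\sigma)=\max_u\Big[\inf_\sigma R(\cdot,u)+\gamma\min_{\nu\in I(\sigma,u)}\nu V^-_\alpha\Big].$$

We view $V_\alpha^\pm$ as functions of the state. Monotonicity of the Bellman operator gives $V^-_\alpha\le V^*\le V^+_\alpha$. The *gap* is $G_\alpha=V_\alpha^+-V_\alpha^-$. The error of the admissible heuristic is $D_\alpha=V_\alpha^+-V^*$, so that $0\le D_\alpha\le G_\alpha$.

### 2.2 The noise-free part

Let $N$ be the span of the columns of $C,AC,\dots,A^{d-1}C$. The image $z$ of the state in $Z=\mathbb R^d/N$ evolves deterministically:
$$z'=Tz+\bar Bu .$$
We call this the *noise-free part*. A word $w$, that is, a finite sequence of inputs, acts on $Z$ by an affine map $T_w$.

**Definition 3.** *Fix $m$. A* bisimulation *of the noise-free part is a Borel partition of $Z$ such that every input in $U_m$ maps each block into a single block, and every bounded set meets finitely many blocks. There are* arbitrarily fine *bisimulations if, for every bounded $K\subset Z$ and $\delta>0$, there is one whose blocks meeting $K$ have diameter at most $\delta$.*

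Our first condition is spectral.

**(C1)** Every eigenvalue of $T$ either has modulus less than 1, or is a root of unity with no nontrivial Jordan block.

Under (C1) there is an invariant splitting $Z=Z_0\oplus Z_1\oplus Z_s$. Here $T^d=0$ on $Z_0$, and $T^p=I$ on $Z_1$ for some integer $p\ge1$. On $Z_s$, the map $T$ is invertible with spectral radius less than 1. Write $\bar B=B_0+B_1+B_s$ accordingly.

**(C2)** The additive group $\Lambda_1$ generated by the columns of $T^iB_1$, $0\le i<p$, is discrete.

Let $\Lambda$ be the additive group generated by the columns of $T^{-i}B_s$, $i\ge1$, and let $Z_c$ be its linear span. If $\Lambda$ is finitely generated, it is isomorphic to some $\mathbb Z^{d'}$, on which $T^{-1}$ acts by an integer matrix $\Theta$.

**(C3)** The group $\Lambda$ is finitely generated, and $\Theta$ has exactly $\dim Z_c$ eigenvalues of modulus at least 1, counted with multiplicity.

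For $z'=\lambda z+u$ with $0<\lambda<1$, condition (C3) says that $1/\lambda$ is a *Pisot number*: an algebraic integer greater than 1 whose other conjugates lie in the open unit disc.

**Theorem 1.** *For a noisy linear system, the following are equivalent.*

*(a) For every $m$ there are abstractions $\alpha_1\preceq\alpha_2\preceq\cdots$ such that, for every reward, $G_{\alpha_n}\to0$ uniformly on bounded sets.*

*(b) For every $m$, every reward and every bounded $K\subset\mathbb R^d$, we have $\inf_\alpha\sup_KD_\alpha=0$.*

*(c) For every $m$, the noise-free part has arbitrarily fine bisimulations.*

*(d) Conditions (C1), (C2) and (C3) hold.*

Clearly (a) implies (b). Section 3 proves (d)⇒(c)⇒(a), and Section 4 proves (b)⇒(d).

## 3 When Refinement Succeeds

### 3.1 Digit sums

Assume (C1). We first translate (C3) into a property of the sets
$$Y_m=\Big\{\sum_{i=1}^nT^{-i}B_su_i\ :\ n\ge1,\ u_i\in U_m\Big\}.$$
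We call the $u_i$ the *digits* of such a sum, and $n$ its *length*. A set is *locally finite* if it has finitely many points in each bounded set.

**Lemma 1.** *Condition (C3) holds if and only if every $Y_m$ is locally finite.*

*Proof.* When $\Lambda\cong\mathbb Z^{d'}$, its inclusion in $Z_c$ extends to a linear surjection $\pi:\mathbb R^{d'}\to Z_c$ with $\pi\Theta=T^{-1}\pi$. The eigenvalues of $T^{-1}$ on $Z_c$ have modulus greater than 1. So the second half of (C3) says that $\Theta$ has spectral radius less than 1 on $\ker\pi$.

Assume (C3). Then $\mathbb R^{d'}$ is the direct sum of $\ker\pi$ and an invariant subspace on which $\pi$ is injective. The $\ker\pi$ components of the elements of $Y_m$ are bounded by a geometric series. A subset of $Y_m$ that is bounded in $Z_c$ is thus bounded in $\mathbb Z^{d'}$, hence finite.

Conversely, assume that every $Y_m$ is locally finite. We use the following observation.

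$(*)$ If the $a_i$ range over a finite subset of $\Lambda$, then all finite sums $\sum_{i\ge0}T^{-i}a_i$ lie in a single $Y_m$.

This holds because boundedly many terms contribute to each digit.

Let $\Lambda^{(n)}$ be the group generated by the columns of $T^{-i}B_s$, $1\le i\le n$. By the Cayley–Hamilton theorem, $\Lambda^{(d)}$ contains a lattice of full rank in $Z_c$. For a column $b$ of $B_s$, put $y_0=T^{-d-1}b$ and $y_{j+1}=T^{-1}y_j-a_j$, where $a_j$ is a lattice point nearest to $T^{-1}y_j$. The $y_j$ are bounded, so the $a_j$ take finitely many values. By $(*)$ and local finiteness, $y_i=y_j$ for some $i<j$. Expanding this equality gives $T^{-j-d-1}b\in\Lambda^{(j+d)}$. Hence $T^{-n-1}b\in\Lambda^{(n)}$ for all large $n$. This holds for each column, so $\Lambda$ is finitely generated.

Suppose that $\Theta$ has an eigenvalue $\mu$ on $\ker\pi$ with $|\mu|\ge1$. Take $\xi\neq0$ in a corresponding real eigenline or eigenplane of $\ker\pi$. Put $\xi_j=\Theta^j\xi$ if $|\mu|>1$, and $\xi_j=j\Theta^j\xi$ if $|\mu|=1$. This sequence is unbounded, while $\xi_{j+1}-\Theta\xi_j$ is bounded. Round $\xi_j$ to $\hat\xi_j\in\mathbb Z^{d'}$. The differences $\hat\xi_{j+1}-\Theta\hat\xi_j$ take finitely many values, so by $(*)$ the points $\pi\hat\xi_j$ lie in one $Y_m$. They are bounded because $\pi\xi_j=0$. There are infinitely many of them because $\pi$ is injective on $\mathbb Z^{d'}$. This is a contradiction. □

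### 3.2 From the conditions to bisimulations

**Proposition 1.** *Under (C1)–(C3), the noise-free part has arbitrarily fine bisimulations for every $m$.*

*Proof.* Call a Borel set $E$ *regular* if its preimages $T_w^{-1}E$, over all words $w$, have only finitely many distinct intersections with each bounded set. Given finitely many regular sets, declare two points equivalent when they belong to the same preimages of these sets, the empty word included. This defines a bisimulation. So it suffices to cover each bounded set by finitely many regular sets of small diameter.

We first separate $Z_c$ from the rest of $Z_s$. On $Z_s/Z_c$, choose a norm in which the induced map $\hat T$ is a strict contraction, and choose a linear section $\iota$ into $Z_s$. For $z\in Z_s$ with class $\hat z\ne0$, let $n$ be the integer with $|\hat T^{-n}\hat z|\le1<|\hat T^{-n-1}\hat z|$, and put
$$s(z)=T^n\iota(\hat T^{-n}\hat z).$$
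Put $s=0$ on $Z_c$. The map $s$ is Borel and bounded on bounded sets. It satisfies $z-s(z)\in Z_c$ and $s(Tz+B_su)=Ts(z)$.

Every point of $Z$ is now a sum of four components, each evolving on its own: a controlled one in each of $Z_0$, $Z_1$ and $Z_c$, and an uncontrolled one in $Z_s$. Regular sets of a component pull back to regular sets of $Z$, and finite intersections of regular sets are regular. We may therefore treat the components separately.

- In $Z_0$, words of length at least $d$ act as constant maps. So every Borel set is regular.
- In $Z_1$, the preimages of $E$ are translates by $\Lambda_1$ of the $p$ sets $T^{-i}E$. By (C2), every bounded Borel set is regular.
- For the uncontrolled component, $T^n$ shrinks bounded sets to 0. So a Borel set is regular if it contains, or is disjoint from, a neighborhood of 0.

It remains to cover a bounded set $K\subset Z_c$. For $m'\ge m$, consider the compact set
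$$H=\Big\{\sum_{i\ge0}T^iB_su_i\ :\ u_i\in U_{m'}\Big\}.$$
We claim that $K\subset H$ when $m'$ is large. Take the lattice generated by a basis of $Z_c$ chosen among the columns of $T^iB_s$, $0\le i<d$. Round $z\in K$ to this lattice, multiply the remainder by $T^{-1}$, and repeat. This gives $z=\sum_{i\ge0}T^ia_i$ with uniformly bounded lattice points $a_i$, which proves the claim.

For each $n$, the set $H$ is a finite union of pieces $E=T^nH+\sum_{i<n}T^iB_su_i$, whose diameters tend to 0 with $n$. Let $w$ have length $j\ge n$. Subdividing $E$ into pieces of level $j$ shows that $T_w^{-1}E$ is a union of translates $H+y$ with $y\in Y_{2m'}$. By Lemma 1, only finitely many such translates meet a given bounded set. There are finitely many shorter words, so $E$ is regular. □

### 3.3 From bisimulations to tight bounds

For the coordinates that the noise does reach, we use a grid in the normal form of Brunovský (1970).

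**Proposition 2.** *Fix $m$. If the noise-free part has arbitrarily fine bisimulations, then there are abstractions $\alpha_1\preceq\alpha_2\preceq\cdots$ such that, for every reward, $G_{\alpha_n}\to0$ uniformly on bounded sets.*

*Proof.* Let $F_j$ be the space of row vectors $c$ with $cA^iC=0$ for all $0\le i<j$. For $j\ge1$, the map $c\mapsto cA$ induces an injection $F_j/F_{j+1}\to F_{j-1}/F_j$. Going from $j=d-1$ down to 0, we can thus choose sets $L_j\subset F_j$ such that $L_j$ is a basis modulo $F_{j+1}$ and contains $L_{j+1}A$. These functionals, together with $z$, form coordinates on $\mathbb R^d$. The $r\times r$ matrix $L_0C$ is invertible. For $c\in L_j$ with $j\ge1$,
$$cx'=(cA)x+cBu .$$

Give each of these functionals $c$ a finite set $\Sigma_c\subset\mathbb R$ of cut points. We take the smallest sets that contain $2^{-n}\mathbb Z\cap[-n,n]$ and satisfy $\Sigma_{cA}\supset\Sigma_c-cBu$ for all $u\in U_m$ and all $c\in L_j$, $j\ge1$. They cut each axis into half-open intervals. For $j\ge1$, the interval containing $(cA)x$ and the input determine the interval containing $cx'$.

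Next take bisimulations whose blocks meeting the ball of radius $n$ in $Z$ have diameter at most $2^{-n}$. By passing to common refinements, we may assume that each refines the previous one. In the $n$-th, merge all blocks that miss that ball. Let $\alpha_n$ be the product of this finite partition and the partitions of the axes. Then $\alpha_n\preceq\alpha_{n+1}$.

Fix a bounded set $K'$. For large $n$, a block $\sigma$ meeting $K'$ has diameter $O(2^{-n})$. Moreover, $\sigma$ and $u$ determine the next block except for its $L_0$ coordinates. The vector $L_0x'$ has a density $g(\xi\mid x,u)$ that is continuous in $(\xi,x)$. So the lower endpoints $l(\tau)=\inf_{x\in\sigma}p(x,u,\tau)$ satisfy
$$\sum_\tau l(\tau)\ \ge\ \int\inf_{x\in\sigma}g(\xi\mid x,u)\,d\xi\ \ge\ 1-\eta_n .$$
Here $\eta_n\to0$ uniformly over these blocks, by tightness and by uniform continuity on compact sets.

Let $\bar G=2\|R\|_\infty/(1-\gamma)$. Every vector in $I(\sigma,u)$ dominates $l$, so for $\nu,\nu'\in I(\sigma,u)$ and $x\in\sigma$,
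$$\nu V^+_{\alpha_n}-\nu'V^-_{\alpha_n}\le l\,G_{\alpha_n}+\eta_n\bar G\le p(x,u)G_{\alpha_n}+\eta_n\bar G .$$
Since $R$ is continuous, it follows that $G_{\alpha_n}(x)\le e_n+\gamma\max_up(x,u)G_{\alpha_n}$ on $K'$, with $e_n\to0$.

Given a bounded $K$, an integer $t$ and $\varepsilon>0$, choose $K'$ so that, under any policy, trajectories from $K$ stay in $K'$ for $t$ steps with probability at least $1-\varepsilon$. Iterating the last inequality gives
$$\sup_KG_{\alpha_n}\le e_n/(1-\gamma)+(\gamma^t+\varepsilon)\bar G .$$
As $t$ and $\varepsilon$ are arbitrary, the result follows. □

## 4 When No Refinement Succeeds

Choose a complement of $N$ and write $x=(y,z)$, with $y\in N$ and $z\in Z$. The set $N\times\{z\}$ is the *fibre* over $z$. We use the Euclidean norm on $N$. Given any norm on $Z$ and a point $z_*$, put
$$\varphi(z)=|z-z_*|,\qquad h(y,z)=|y|^2+\varphi(z),\qquad f=\arctan h,$$
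and take the reward
$$R(x,u)=f(x)-\gamma\,p(x,u)f .\tag{1}$$
Then $V^*=f$, and every input is optimal. We take $z_*=0$ unless stated otherwise. For a given $m$, we say that this reward is *approximable* if $\inf_\alpha\sup_KD_\alpha=0$ for every bounded $K$.

### 4.1 What an accurate bound implies

We first show that two states of one block, where the heuristic is accurate, have nearly the same abstract future.

**Lemma 2.** *Fix $m$ and the reward (1). For every compact $K$ and $\eta>0$ there is $\varepsilon>0$ such that the following holds for all $\alpha$. Let $x,\tilde x\in K$ share a block, with $D_\alpha(x),D_\alpha(\tilde x)\le\varepsilon$. Then, for each word of length $d$, the laws of the blocks reached from $x$ and from $\tilde x$ are within $\eta$ in total variation.*

*Proof.* Consider any two states $x,\tilde x$ of one block $\sigma$, and an input $u$. Let $\mu,\tilde\mu$ be the laws of their next blocks, and put $\omega=|\mu-\tilde\mu|$. Let $c$ be a median of $V^+_\alpha$ for the weights $\omega$. Choose $s(\tau)\in[-1,1]$, equal to the sign of $V_\alpha^+(\tau)-c$ where this is nonzero, so that $\sum_\tau s(\tau)\omega(\tau)=0$.

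The probability vector $(\mu+\tilde\mu+s\omega)/2$ lies coordinatewise between $\mu$ and $\tilde\mu$, so it belongs to $I(\sigma,u)$. Insert it in the equation for $V^+_\alpha$, and subtract the identity $f=R+\gamma pf$ at $x$ and at $\tilde x$. This gives
$$D_\alpha(x)+D_\alpha(\tilde x)\ge\gamma\Big[p(x,u)D_\alpha+p(\tilde x,u)D_\alpha+\sum_\tau|V^+_\alpha(\tau)-c|\,\omega(\tau)\Big].\tag{2}$$

Let $t>0$. In a block with $|V_\alpha^+-c|\le t$, every state has $D_\alpha>t$ or $|f-c|\le2t$. On these blocks we bound $\omega$ by $\mu+\tilde\mu$ and use Markov's inequality. On the others we use the last term of (2). We obtain
$$\sum_\tau\omega(\tau)\le\frac{D_\alpha(x)+D_\alpha(\tilde x)}{\gamma t}+a(x,t)+a(\tilde x,t),\tag{3}$$
where $a(x,t)=\max_u\sup_cp(x,u,\{|f-c|\le2t\})$.

The law of $f(x')$ has no atoms, because $|y'|^2$ is a nonconstant polynomial in $v$. This law is weakly continuous in $x$. By compactness, $a(x,t)\to0$ as $t\to0$, uniformly on compact sets.

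Now run the word from the two states of the lemma. Both trajectories stay in a fixed compact set with probability as close to 1 as we wish. Taking equal states in (2) gives $pD_\alpha\le D_\alpha/\gamma$. So along each trajectory $D_\alpha\le\sqrt\varepsilon$, except with probability at most $(d+1)\gamma^{-d}\sqrt\varepsilon$.

While these conditions hold and the trajectories share a block, (3) lets us couple their next steps so that they share a block again. The failure probability tends to 0 as first $\varepsilon$ and then $t$ tends to 0. A union bound over the $d$ steps concludes. □

The next proposition is our main tool. Blocks may overlap when projected to $Z$, but long chains of overlaps must collapse under the dynamics.

**Proposition 3.** *Fix $m$, and suppose that the reward (1) is approximable. Let $\rho>0$, $0<\delta<1$ and $\ell\ge1$. Then there is a finite family of universally measurable subsets of $Z$, covering the ball $\{\varphi\le\rho\}$, with the following property. Call two points* linked *if some member of the family contains both. If $z$ and $\tilde z$ are joined by a chain of at most $\ell$ links, $w$ has length $d$, and $\varphi(T_wz)\le\rho$, then*
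$$T_wz\text{ and }T_w\tilde z\text{ are linked, and}\quad\varphi(T_w\tilde z)\le\varphi(T_wz)+\delta .$$

*Proof.* Let $K=\{h\le\rho+1\}$. Take $\alpha$ with $D_\alpha\le\varepsilon$ on $K$, where $\varepsilon$ will be small. The family consists of the projections to $Z$ of the sets $\sigma\cap K$. These cover the ball. As projections of Borel sets, they are universally measurable.

For $x\in K$, let $P_x$ be the law of the $y$ coordinate after the word $w$. The $d$ noise vectors have a joint density that is positive and jointly continuous in them and in $x$. The final $y$ is affine in $x$ and the noise, and is onto $N$ as a function of the noise. Hence the densities of the $P_x$ have a common positive lower bound on each bounded set. Restricting the noise to a large compact set shows also that the $P_x$ are uniformly tight and uniformly absolutely continuous. Two facts follow, uniformly over $x,\tilde x\in K$ and independently of $\alpha$:

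1. $P_x(|y|^2\le\delta/2)\ge c_0$ for some $c_0>0$.
2. $P_{\tilde x}(S)\le\theta(P_x(S))$ for all Borel sets $S$, where $\theta$ is increasing and $\theta(t)\to0$ as $t\to0$.

Let $E$ be the union of the blocks that miss the fibre over $T_w\tilde z$. From a state over $\tilde z$, the word $w$ ends in $E$ with probability 0. Follow the chain from $\tilde z$ to $z$. Each link is witnessed by two states of $K$ in one block. By Lemma 2, passing from one to the other raises this probability by at most $\eta$. Between consecutive links we pass between two states of $K$ in one fibre, and fact 2 applies.

There are at most $\ell$ links. So if $\eta$, and then $\varepsilon$, is small enough, we arrive at a state of $K$ over $z$ from which $E$ is reached with probability less than $c_0$.

By fact 1, some point $x_1=(y,T_wz)$ with $|y|^2\le\delta/2$ lies outside $E$. Its block contains a point $x_2$ over $T_w\tilde z$. Since $x_1\in K$,
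$$f(x_2)\le V_\alpha^+(x_1)\le f(x_1)+\varepsilon .$$
For small $\varepsilon$ this gives $h(x_2)\le h(x_1)+\delta/2\le\varphi(T_wz)+\delta$. In particular $x_2\in K$, and both conclusions follow. □

### 4.2 Unstable and neutral modes

For these modes we combine Proposition 3 with the pigeonhole principle. Below, $k$ is the size of the family that it provides.

**Proposition 4.** *Statement (b) of Theorem 1 implies (C1) and (C2).*

*Proof.* We take $m=1$ and $\ell=2$.

*Unbounded powers.* Suppose that some vector has an unbounded orbit under $S=T^d$. Take $\rho=1$ and $\delta=1/2$. Choose successively smaller multiples $z_1,z_2,\dots$ of this vector in the unit ball, and times $n_1<n_2<\cdots$, such that
$$|S^{n_i}z_i|\ge2,\qquad |S^tz_j|\le1\quad\text{for }j>i,\ t\le n_i .$$
Some $z_i$ and $z_j$ with $i<j$ are linked. Applying Proposition 3 to the zero word $n_i$ times gives $|S^{n_i}z_i|\le3/2$, a contradiction. So the powers of $T$ are bounded.

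*Pumping.* Let the length of $w$ be a multiple of $d$, and put $z_n=T_w^nz_0$. Suppose that the whole trajectory stays in $\{\varphi\le\rho\}$ up to $z_{\bar n}$, where $k\le\bar n\le\infty$. Two of $z_0,\dots,z_k$ are linked, with indices differing by some $j\in[1,k]$. Proposition 3 carries a link forward, and turns two consecutive links into one. By induction on $e\ge0$, the points $z_n$ and $z_{n+2^ej}$ are linked and
$$|\varphi(z_n)-\varphi(z_{n+2^ej})|\le\delta\qquad\text{whenever }n\ge k+e\text{ and }n+2^ej\le\bar n .\tag{4}$$

*Irrational rotations.* Suppose that $T$ has an eigenvalue of modulus 1 that is not a root of unity. In a suitable Euclidean norm, $T$ rotates some plane by an irrational multiple of $2\pi$. Let $z_0=z_*$ be a unit vector of this plane. Take $\rho=2$, $\delta=1/2$ and the zero word of length $d$.

Letting $z_n$ tend to $z_*$ along a subsequence in (4) gives $|S^{2^ej}z_*-z_*|\le1/2$ for all $e$. But repeated doubling of a nonzero angle eventually produces an angle in $[2\pi/3,4\pi/3]$, for which this distance is at least $\sqrt3$. This proves (C1).

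*Small translations.* Suppose that $\Lambda_1$ contains arbitrarily small $g\ne0$. For each generator of $\Lambda_1$, and for its negative, some word of length $dp$ with one nonzero input translates $Z_1$ by that vector. Write $g$ as an integer combination of the generators. Concatenate the corresponding words along a lattice path that stays within bounded distance of the segment from 0 to the coefficient vector. The resulting word $w$ translates $Z_1$ by $g$, with excursions bounded uniformly over $|g|\le1$.

The component in $Z_0\oplus Z_s$ is uniformly bounded along all trajectories from 0. Append to $w$ a number of zeros, divisible by $dp$, so that this component has norm at most $0.1$ at the end of each repetition. With $z_0=0$ we then have $|z_n-ng|\le0.1$. Up to $\bar n=\lfloor3/|g|\rfloor$, the trajectory stays in a ball whose radius $\rho$ does not depend on $g$.

Apply Proposition 3 with this $\rho$ and $\delta=0.1$, and only then choose $g$, very small. Choose $e$ with $1\le2^ej|g|<2$, and put $n=k+e$. Since $e\le\log_2(2/|g|)$, we have $n|g|\le0.1$ for small $g$. Thus $|z_n|\le0.2$ and $|z_{n+2^ej}|\ge0.9$, contradicting (4). This proves (C2). □

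### 4.3 Stable modes

Here a single orbit gives no contradiction. The obstruction comes from different words whose images almost coincide.

**Lemma 3.** *Fix $m$. Let $W\ne0$ be a subspace of $Z$ with $TW=W$, and choose the norm so that $T$ is a strict contraction on $W$. Let $\Omega$ be a set of words over $U_m$ such that:*

*(i) their lengths are positive multiples of $d$, their maps preserve $W$, and their trajectories from 0 are uniformly bounded;*

*(ii) for some open ball $Q\subset W$ centered at 0, and every $\kappa>0$, there are arbitrarily large $n$ such that each $z\in Q$ equals $T_w(e)$ for some $w\in\Omega$ of length $n$ and some $e\in W$ with $|e|\le\kappa$.*

*Then the reward (1) is not approximable.*

*Proof.* By (i), some ball $P\subset W$ contains $Q$ and is mapped into itself by all words of $\Omega$. Choose $\rho$ to bound all their trajectories from $P$. By (ii), finitely many sets $T_w(Q)$ with $w\in\Omega$ cover $Q$. Let $n_*$ be their number.

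Suppose that the reward is approximable. Apply Proposition 3 with this $\rho$, with $\ell=2n_*$, and with $\delta<\sup_{z\in Q}|T^dz|$.

We consider only chains inside $P$. They divide $P$ into at most $k$ measurable *components*, and two points of a component are joined by at most $k$ links. Cutting a chain into pieces of $\ell$ links shows that a word of $\Omega$ maps points joined by $j$ links to points joined by $\lceil j/\ell\rceil$ links. In particular, it maps each component into a component. Below, measure means Lebesgue measure on $W$.

*Step 1: one component contains almost all of $Q$.* By the Lebesgue density theorem, some component $\Gamma$ fills more than two thirds of a ball $J\subset W$. Choose $\kappa$ so that $\Gamma-e$ fills more than half of $J$ whenever $|e|\le\kappa$. Let $n$ be as in (ii), and write $z\in Q$ as $T_w(e)$. The set
$$T_w(\Gamma)=z+T^n(\Gamma-e)$$
lies in one component, which therefore fills more than half of $z+T^nJ$.

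This majority component is unique, and is locally constant in $z$. As $Q$ is connected, it does not depend on $z$. Along a subsequence of the $n$, it is one fixed component $\Gamma_*$. The sets $T^nJ$ shrink to 0, so the averages of $1_{\Gamma_*}$ over $z+T^nJ$ converge to $1_{\Gamma_*}(z)$ in $L^1$. They exceed $1/2$ on $Q$, so $\Gamma_*$ contains almost all of $Q$.

*Step 2: the chains are short.* Let $\Delta$ be the least integer such that, in some subset $Q_0\subset Q$ of full measure, any two points are joined by at most $\Delta$ links. By Step 1, it is finite.

For each of the $n_*$ covering sets, $T_w(Q_0)$ has full measure in $T_w(Q)$, and any two of its points are joined by $\lceil\Delta/\ell\rceil$ links. If two of the open sets $T_w(Q)$ intersect, so do the corresponding sets $T_w(Q_0)$. Since $Q$ is connected, we obtain
$$\Delta\le n_*\lceil\Delta/\ell\rceil\le\Delta/2+n_* .$$
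Hence $\Delta\le\ell$.

Proposition 3, applied to the zero word, now gives $|T^d\tilde z|\le|T^dz|+\delta$ for all $z,\tilde z\in Q_0$. As $Q_0$ is dense in $Q$, this contradicts the choice of $\delta$. □

It remains to find $W$ and $\Omega$ when (C3) fails.

**Proposition 5.** *If (C1) holds and (C3) fails, then statement (b) of Theorem 1 fails.*

*Proof.* The map $T^d(T^p-I)$ vanishes on $Z_0\oplus Z_1$ and is invertible on $Z_s$. Put $B'=T^d(T^p-I)\bar B$, and define $Y'_m$ like $Y_m$, with $B'$ in place of $B_s$. By Lemma 1, some $Y'_m$ is not locally finite. Taking differences and doubling $m$, we may assume that $Y=Y_m'$ contains arbitrarily small nonzero elements.

*The subspace.* Put
$$W=\bigcap_{n\ge0}\overline{T^{-n}Y}\subset Z_s .$$
The sets $T^{-n}Y$ decrease, so $TW=W$. The set $W$ is closed and symmetric. It is also closed under addition: approximate one summand in $T^{-n}Y$, and the other by a sum whose digits start after those of the first have ended.

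A closed subgroup of $Z_s$ is discrete modulo its identity component, which is a subspace. Since $T$ is an invertible contraction preserving $W$, this discrete quotient is trivial. So $W$ is a subspace.

We claim that every element of $Y$ close enough to $W$ lies in $W$. Otherwise there are $y_j\in Y$ with $0<\operatorname{dist}(y_j,W)\to0$. Let $n_j$ be the least $n\ge0$ with $\operatorname{dist}(T^{-n}y_j,W)\ge1$. Then $n_j\to\infty$, and these distances are bounded.

Approximate the point of $W$ nearest to $T^{-n_j}y_j$, within $1/2$, by an element of $Y$ whose digits start after those of $T^{-n_j}y_j$ have ended. The difference lies in $T^{-n_j}Y$, is bounded, and is at distance at least $1/2$ from $W$. Any limit point of these differences belongs to $W$, a contradiction.

The claim shows that $W\neq0$ and that $Y\cap W$ is dense in $W$.

*Approximation with bounded digits.* Let $Q_1$ be the closed unit ball of $W$. Choose a finite set $\mathcal A\subset Y\cap W$ with $T^{-1}Q_1\subset Q_1+\mathcal A$, and let $n_1$ bound the lengths of its elements. For $z\in Q_1$ and any $j$, iteration gives
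$$T^{-j}z=\sum_{0\le i<j}T^{-i}a_i+e_j,\qquad a_i\in\mathcal A,\quad e_j\in Q_1 .$$
The sum has digits bounded by $n_1m$. Given $\kappa>0$, approximate $e_j$ within $\kappa$ by an element of a fixed finite subset of $Y\cap W$. For all large $j$, with $n=j+n_1$, we get
$$T^{n_1}z=T^n(y+e),\qquad y,e\in W,\quad|e|\le\kappa,\tag{5}$$
where $y=\sum_{i=1}^nT^{-i}B'u_i$ has digits bounded by $m'=(n_1+1)m$. The bound $m'$ does not depend on $\kappa$.

*The words.* Take $n$ divisible by $d$, and put $n_0=d(p+1)$. Set $b_i=u_{n-i}$ for $0\le i<n$, and $b_i=0$ otherwise. Then
$$T^ny=\sum_{0\le i<n+n_0}T^i\bar B\,(b_{i-d-p}-b_{i-d}).$$
So $T^ny=T_w(0)$ for a word $w$ of length $n+n_0$ over $U_{2m'}$. Its map preserves $W$. Along its trajectory from 0, the $Z_1$ component telescopes to at most $p$ bounded terms, because $T^p=I$ on $Z_1$. The other components are bounded by stability.

Let $\Omega$ consist of all these words. Then (i) of Lemma 3 holds, with input bound $2m'$. By (5), $T^{n_1}z=T_w(T^{-n_0}e)$, so (ii) holds for a ball $Q\subset T^{n_1}Q_1$. Lemma 3 concludes. □

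Propositions 1, 2, 4 and 5 together prove Theorem 1.

The failure does not depend on the exact ties between inputs in (1). Changing $R$ by at most $\varepsilon$ changes every $D_\alpha$ by at most $2\varepsilon/(1-\gamma)$. So (b) fails on a nonempty open set of rewards whenever it fails at all.

### 4.4 Two special cases

For rational data the criterion reduces to linear algebra.

**Corollary 1.** *If $A$, $B$ and $C$ have rational entries, the statements of Theorem 1 hold if and only if (C1) holds and the characteristic polynomial of $T^{-1}$ on $Z_c$ has integer coefficients.*

*Proof.* Under (C1), the splitting of $Z$ is rational. A finitely generated group of rational vectors is a lattice in its span. So (C2) is automatic, and (C3) just says that $\Lambda$ is finitely generated. In that case $T^{-1}$ maps a lattice of $Z_c$ into itself, so its characteristic polynomial is integral. The converse follows from the Cayley–Hamilton theorem. □

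For the example of the introduction, five actions suffice. We use the following theorem of Feng (2016). For $\beta>1$ and an integer $m\ge1$, the finite sums $\sum_{i\ge0}\epsilon_i\beta^i$ with integers $|\epsilon_i|\le m$ are dense in $\mathbb R$ if and only if $\beta<m+1$ and $\beta$ is not a Pisot number.

**Corollary 2.** *Let $z'=\lambda z+u$ and $y'=v$, with $v$ standard Gaussian and $1/2<\lambda<1$. Fix $m\ge2$.*

- *If $1/\lambda$ is a Pisot number, some refining sequence has $G_{\alpha_n}\to0$ uniformly on bounded sets, for every reward.*
- *Otherwise, for the reward (1) with $V^*=\arctan(y^2+|z|)$, there are a bounded set $K$ and $c>0$ such that $\sup_KD_\alpha\ge c$ for every abstraction $\alpha$.*

*Proof.* The first claim follows from Theorem 1. For the second, let $\beta=1/\lambda$ and $|z|<1$. The greedy expansion puts $\beta^nz$ within $\beta$ of a sum $\sum_{i=1}^n\epsilon_i\beta^i$ with $|\epsilon_i|\le1$. By Feng's theorem, a finite set of sums of the same kind approximates every point of $[-\beta,\beta]$ within $\kappa$.

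Adding the two sums shows that, for all large $n$, we have $z=T_w(e)$ with $|e|\le\kappa$ and $w$ a word of length $n$ over $U_2$. Lemma 3 applies, with $W=Z$ and with $\Omega$ the set of words of positive even length. □

## 5 Related Work

Bounded-parameter abstractions are due to Dean *et al.* (1997) and Givan *et al.* (2000). Tagorti *et al.* (2013) showed that their bounds are monotone under refinement for deterministic MDPs but not in general. Their counter-example concerns the direct refinements of one partition, whereas our impossibility result concerns all partitions.

For continuous systems with sufficiently regular transition densities, grid abstractions are known to converge (Abate *et al.*, 2010; Lahijanian *et al.*, 2015). Meng & Liu (2022) prove a completeness result up to perturbations of the system.

The closest recent work is that of Gracia & Lahijanian (2026). They ask when uncertain-MDP abstractions converge uniformly, for finite-horizon specifications and kernels with bounded densities. They give a sufficient condition, and show that interval abstractions computed from reachable sets can fail to converge. We use the tightest possible intervals and arbitrary partitions, allow kernels without a density, and obtain a condition that is also necessary. On the other hand, we treat only the systems of Definition 1, with discounted rewards. Our obstruction is specific to intervals. It does not apply to models that retain the dependence between outcomes, such as the games of Kattenbelt *et al.* (2010) or the set-valued MDPs of Gracia & Lahijanian (2025).

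The grid in Proposition 2 follows Tabuada & Pappas (2003), who used Brunovský coordinates to build finite bisimulations of controllable deterministic systems. Fan & Tarraf (2015) give sufficient conditions, and study necessary ones, for finite bisimulations of linear systems with finite input alphabets. Any pair $(T,\bar B)$ is the noise-free part of some noisy system. So the equivalence of (c) and (d) also classifies the deterministic linear systems that have arbitrarily fine bisimulations for every integer input bound.

The arithmetic tools have a long history. The scalar case of Lemma 1 is due to Garsia (1962) and Bugeaud (1996), and higher-dimensional relatives occur in tiling theory (Lee & Solomyak, 2012). Berend & Frougny (1994) characterize Pisot bases by finite automata. Chitour & Piccoli (2001) relate them to reachable sets under finitely many inputs. The last part of Proposition 1 is a finite-type argument in the sense of Ngai & Wang (2001). In Proposition 5, adding sums with disjoint digits goes back to Drobot (1973), and combining a coarse expansion with a fine correction to Erdős & Komornik (1998). We know of no earlier link between this arithmetic and the accuracy of MDP abstractions.

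## 6 Conclusions

For noisy linear systems, interval abstractions can be made uniformly accurate, for all rewards and input bounds, exactly when the noise-free part has arbitrarily fine bisimulations. If the noise reaches every mode, a grid in the right coordinates always works. If it misses a controlled stable mode with a nonzero eigenvalue, success requires the reciprocal of that eigenvalue to be an algebraic integer. Outside such exceptional cases, better splitting rules cannot give this guarantee, and one has to change the abstract model.

Our impossibility result concerns the worst state of a region, for a suitable open set of rewards. It does not exclude accuracy at one given initial state, from which only finitely many values of $z$ are reachable within any horizon. Nor does it say that every reward is bad.

Several questions remain. What is the criterion for one fixed small set of inputs, beyond Corollary 2? What changes when the noise has bounded support? And when (C3) fails, how many blocks are needed for a small error on most of a region?
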